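\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\e}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Structured Estimators with Noisy Samples:\\ The Memory Cost of Information Freshness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured estimators approach the binary freshness of the maximum a posteriori (MAP) estimator by running a simple machine, such as an Erlang clock, between samples. We determine the order of the number of states that such a machine needs when the samples are noisy. The source is an irreducible continuous time Markov chain with $S$ states, and its samples pass through a finite memoryless channel. The query rate is either fixed or controlled, at a price, within a compact interval of positive rates. We construct an $N$-state machine that is within $O(N^{-2/S})$ of the unrestricted optimum. We prove that this order is optimal if the channel has positive entries, the source and the channel satisfy a rank condition, and the MAP estimate is not constant. The rank condition holds for every source under informative symmetric noise, and for almost every source under any informative positive channel. Under the same assumptions, an exact clock improves the loss to $\Theta(N^{-2/(S-1)})$, while every machine that restarts a finite clock at each sample loses $\Omega(N^{-2/(S+1)})$.
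\end{abstract}

\section{Introduction}
A monitor that tracks a Markov source through occasional queries has to estimate the source while its information ages. Its quality is commonly measured by binary freshness \cite{nail_QS}, the long-run fraction of time during which the estimate $\hat X(t)$ agrees with the source $X(t)$,
\begin{align}
\e[\Delta]=\limsup_{T\to\infty}\frac1T\,\e\int_0^T\mathds{1}\{X(t)=\hat X(t)\}\,dt.
\end{align}
The MAP estimator maximizes this quantity, but it is hard to analyze. Liyanaarachchi, Ulukus and Akar \cite{structured} proposed structured estimators as a tractable substitute. Their Erlang estimator stores the last sample and runs a clock made of exponential phases. The source and the estimator then form one finite continuous time Markov chain (CTMC), and the freshness follows from its balance equations.

This raises the question of how close any finite Markov machine can come to the MAP estimator. With exact samples, the machine only has to remember the last sample and keep time. With noisy samples, every earlier sample and its arrival time matter. The posterior is then a point of a simplex that jumps at each sample and drifts in between. The machine has to store this point and also reproduce its drift, using only random jumps among finitely many states.

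In this work, we find the order of the resulting loss for an $S$-state source. The machine may also control its query rate within a compact interval of positive rates. Our contributions are as follows.
\begin{itemize}
\item For every irreducible source and every finite channel, we construct an $N$-state machine with loss $O(N^{-2/S})$.
\item We prove a matching converse over all $N$-state machines. It assumes a positive channel, a rank condition that holds generically, and a non-constant MAP estimate.
\item Under the same assumptions, the optimal loss with an exact clock is $\Theta(N^{-2/(S-1)})$. A finite clock that restarts at each sample, as in the Erlang estimator, forces a loss of $\Omega(N^{-2/(S+1)})$.
\end{itemize}

The exponents can be understood as follows. A loss of $\eps$ requires knowing the posterior to within about $\sqrt\eps$. A register of this accuracy has $\eps^{-(S-1)/2}$ values, and an Erlang clock of this accuracy has $\eps^{-1}$ phases. Together they use $\eps^{-(S+1)/2}$ states. Our machine lays chains of phases along the trajectories of the posterior and lets a sample enter a chain in the middle. The phase then also stores one coordinate of the posterior, and $\eps^{-S/2}$ states suffice.

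\section{Related Work}
Query-based sampling of CTMCs under binary freshness was studied in \cite{nail_QS}, with an estimator that holds the last sample. The nearest works to ours are \cite{structured} and its sequels \cite{multistage,beyond}. They introduce the exponential, Erlang, $\tau$-MAP and $p$-MAP estimators and compute their freshness. The sequels also optimize sample-dependent query rates, and we adopt the bounded rates and the price per query used in \cite{multistage}. In discrete time, \cite{zanni} bounds the cost of switching early from the MAP estimate to the stationary mode. In these works a received sample is exact. We treat noisy samples and optimize over all machines of a given size.

Inference with finite memory goes back to \cite{hellman,leighton}, where the unknown does not change with time. For partially observed control in discrete time, \cite{yu,saldi} give conditions under which finite-state controllers or quantized posteriors are near optimal. The work in \cite{marzen} relates the size of a good predictor to the dimension of the set of posteriors. For a single observation, the worst-case loss of mutual information under $N$-level quantization has order $N^{-2/(S-1)}$ \cite{kartowsky}. Our result with an exact clock is a dynamic counterpart of that law, valid for each source that meets our assumptions. We are not aware of an earlier result that gives the exponent $2/S$, or that separates restarting clocks from general machines.

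Several ideas in the proofs are borrowed. We describe policies by value vectors as in \cite{smallwood}, and replace a vector by a dominating mixture as in \cite{poupart}. Our nets use Dudley's approximation of convex sets \cite{dudley}. Random time gaps and Lie brackets produce densities as in \cite{bakhtin}, and the bracket computation is standard in geometric control \cite{jurdjevic}. The last step of the converse adapts the martingale argument by which Aldous and Shepp \cite{aldous} showed that the Erlang law is the least variable phase-type law.

\section{Preliminaries}
The source $X(t)$ is an irreducible CTMC on $\{1,\dots,S\}$, where $S\ge2$. It has generator $Q=\{q_{ij}\}$, transition matrix $P(t)=e^{Qt}$ and stationary distribution $\pi$. Distributions are row vectors, and $\cP$ denotes their simplex, whose dimension is $d=S-1$. We write $e_j$ for the unit column vectors, $\one$ for the all-ones column and $|\cdot|$ for the Euclidean norm. Vector inequalities are entrywise. We put $[v]=v/(v\one)$, and $\beta_t=\beta P(t)$ for $\beta\in\cP$. By ergodicity, there is $\gamma>0$ such that
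\begin{align}
|vP(t)|\le Ce^{-\gamma t}|v|\quad\text{whenever }v\one=0.\label{eq:mix}
\end{align}
Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on the model, but never on the machine or its size.

A sample of state $i$ is received as the letter $y$ of a finite alphabet with probability $W_i(y)$, independently from sample to sample. Let $D_y=\mathrm{diag}(W_1(y),\dots,W_S(y))$. The channel is \emph{positive} if every $W_i(y)>0$, and \emph{informative} if the distributions $W_i$ are not all equal. The \emph{symmetric channel} with error probability $p$ has $W_i(i)=1-p$ and $W_i(y)=p/(S-1)$ for $y\ne i$.

A \emph{record} $\omega=(t_0,y_1,t_1,\dots,y_k,t_k)$ lists $k\ge0$ letters and the time gaps $t_l\ge0$ around them. Its duration is $|\omega|=\sum_lt_l$, and its matrix is
\begin{align}
A(\omega)=P(t_0)D_{y_1}P(t_1)\cdots D_{y_k}P(t_k).
\end{align}
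From the prior $\beta$, the posterior after $\omega$ is $[\beta A(\omega)]$.

\begin{definition}
The MAP estimate is \emph{constant} if some index $j$ maximizes $\pi A(\omega)$ for every record $\omega$.
\end{definition}

\begin{definition}
For a positive channel, let $\mathfrak h$ be the smallest linear space of matrices that contains $I$ and $Q$, and is closed under commutators and under the maps $Z\mapsto D_yZD_y^{-1}$. The pair $(Q,W)$ has \emph{full rank} if $\dim\mathfrak h=S^2$.
\end{definition}

Full rank can be checked by linear algebra. The next lemma shows that it is the usual case.

\begin{lemma}\label{lem:rank}
Let the channel be positive.
\begin{enumerate}
\item If the vectors $(W_i(y)/W_j(y))_y$ are distinct for distinct ordered pairs $i\ne j$, then $(Q,W)$ has full rank for every irreducible $Q$. This covers the symmetric channel with $0<p<1-1/S$.
\item If the channel is informative, then $(Q,W)$ has full rank for Lebesgue almost every choice of the rates $q_{ij}$, $i\neq j$.
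\end{enumerate}
\end{lemma}

Lemma \ref{lem:rank} is proved in Appendix \ref{app:rank}.

\section{Structured Estimators}\label{sec:model}
We now describe the system and three classes of estimators. Let $X(0)\sim\pi$. The monitor sends queries with intensity $a(t)\in[\mu_-,\mu_+]$, where $0<\mu_-\le\mu_+<\infty$. Each query is answered at once through the channel and has a price $\lambda\ge0$. A \emph{policy} chooses $a(t)$ and $\hat X(t)$ from the record so far and from randomness independent of the source. Its value is
\begin{align}
J=\limsup_{T\to\infty}\frac1T\,\e\int_0^T\!\big(\mathds{1}\{X(t)=\hat X(t)\}-\lambda a(t)\big)dt.
\end{align}
Let $J^*$ be the supremum of $J$ over all policies. We call $J^*-J$ the \emph{loss}. The case $\mu_-=\mu_+$ is the Poisson sampling of \cite{structured}, and the loss is then the difference in binary freshness from the MAP estimator. We denote the posterior at time $t$ by $b(t)$.

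\subsection{Finite-State Estimator}
The monitor has a state $M(t)\in\{1,\dots,N\}$. Between samples, $M(t)$ moves as a CTMC with an arbitrary generator $\Lambda$. When the letter $y$ arrives, it moves according to a stochastic matrix $K_y$. The estimate and the query rate are functions of $M(t)$. Thus, $(X(t),M(t))$ is a finite CTMC. Let $L_{\rm fs}(N)$ be the infimum of the loss over these estimators.

\subsection{Restarting Estimator}
This is a finite-state estimator whose state consists of a register with $N_1$ values and a phase with $\Gamma$ values. The register changes only at samples, and every sample resets the phase to $1$. The motion of the phase may depend on the register. The exponential and Erlang estimators of \cite{structured} have this form. Let $L_{\rm re}(N)$ be the infimum of the loss subject to $N_1\Gamma\le N$.

\subsection{Timed Estimator}
The monitor has a register with $N$ values, and it knows the exact time $\delta$ since the last sample. The estimate and the query rate are measurable functions of the register and $\delta$. At a sample, the new register value is drawn from a law that depends on the old value, on $\delta$ and on the letter. The $\tau$-MAP and $p$-MAP estimators of \cite{structured,multistage} have this form. Let $L_{\rm ti}(N)$ be the infimum of the loss.

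\section{Main Results}
We begin with achievability, which needs no condition on the channel.

\begin{theorem}\label{thm:upper}
For every irreducible source and every finite channel, there is $C$ such that, for all $N\ge1$,
\begin{align}
L_{\rm fs}(N)\le CN^{-\frac2S},\qquad L_{\rm ti}(N)\le CN^{-\frac2{S-1}}.
\end{align}
\end{theorem}

The estimators are constructed in Appendix \ref{app:upper}. If the MAP estimate is constant, then a single state with query rate $\mu_-$ is optimal. Otherwise we have the following converse.

\begin{theorem}\label{thm:lower}
Suppose that the channel is positive, $(Q,W)$ has full rank and the MAP estimate is not constant. Then there is $c>0$ such that, for all $N\ge1$,
\begin{align}
L_{\rm ti}(N)&\ge cN^{-\frac2{S-1}},\label{eq:lowti}\\
L_{\rm fs}(N)&\ge cN^{-\frac2S},\label{eq:lowfs}\\
L_{\rm re}(N)&\ge cN^{-\frac2{S+1}}.\label{eq:lowre}
\end{align}
\end{theorem}

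Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}. Binary freshness asks only for the largest coordinate of the posterior. The proof shows that a good machine must nevertheless know all the coordinates, because later samples can make any of them decisive. Together, the two theorems give the memory requirement up to a bounded number of bits.

\begin{corollary}\label{cor:bits}
Under the assumptions of Theorem \ref{thm:lower}, the least $N$ for which a finite-state estimator has loss at most $\eps$ satisfies, as $\eps\to0$,
\begin{align}
\log_2N=\frac S2\log_2\frac1\eps+O(1).
\end{align}
For timed estimators, $S$ is replaced by $S-1$. Moreover, $L_{\rm re}(N)/L_{\rm fs}(N)\to\infty$.
\end{corollary}

\begin{remark}\label{rem:exact}
In the setting of \cite{structured}, the samples are exact, the query rate is fixed and $\pi$ has a unique maximum. A restarting estimator then has loss $O(1/N)$ for every $S$; see Appendix \ref{app:exact}. Hence, both the dependence of the exponent on $S$ and the penalty for restarting are caused by the noise.
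\end{remark}

\section{An Example}
Take any irreducible source with a unique stationary maximum, a fixed query rate, and the symmetric channel. Let $p>0$ be small enough that $(1-p)\min_i\pi_i>p\max_i\pi_i/(S-1)$. Then $y$ is the only maximizer of $\pi D_y$, so the MAP estimate is not constant. Lemma \ref{lem:rank} gives full rank, and Theorem \ref{thm:lower} applies however small $p$ is. Table \ref{tab:loss} compares this case with $p=0$. For instance, with $S=4$, a loss of $\eps$ needs $O(\eps^{-1})$ states without noise. With noise it needs $\Theta(\eps^{-2})$ states, and $\Omega(\eps^{-5/2})$ states if the clock restarts.

\begin{table}[h]
\centering
\caption{Loss of binary freshness against the MAP estimator.}
\label{tab:loss}
\begin{tabular}{lcc}
\hline
Estimator & $p=0$ & small fixed $p>0$\\
\hline
Timed & $0$ for $N\ge S$ & $\Theta(N^{-2/(S-1)})$\\
Finite-state & $O(1/N)$ & $\Theta(N^{-2/S})$\\
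Restarting & $O(1/N)$ & $\Omega(N^{-2/(S+1)})$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined the order of the best loss of a finite Markov machine that queries and tracks a noisy Markov source. For positive channels of full rank with a non-constant MAP estimate, this order is $N^{-2/S}$. The lack of a clock therefore costs as much as one more dimension of the posterior, and a clock that restarts at every sample cannot attain the optimum. We have not determined the leading constants or their behavior as the noise vanishes. The exponents for pairs without full rank are also open. Finally, our construction starts from a solution of the optimality equation, and computing it efficiently is a separate problem.

\appendices
\section{Proof of Lemma \ref{lem:rank}}\label{app:rank}
Let $E_{ij}=e_ie_j^T$. Conjugation by $D_y$ multiplies $E_{ij}$ by $W_i(y)/W_j(y)$. Recall that a subspace invariant under commuting diagonalizable maps contains the components of its elements in the joint eigenspaces.

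1) No ratio vector consists of ones, since the vectors of $(i,j)$ and $(j,i)$ would then agree. Taking components of $Q$ therefore gives $E_{ij}\in\mathfrak h$ whenever $q_{ij}>0$. For distinct $i,j,l$, the commutator of $E_{ij}$ and $E_{jl}$ is $E_{il}$. By irreducibility, $\mathfrak h$ contains all off-diagonal units. Their commutators and $I$ span the diagonal matrices. For the symmetric channel, the ratio exceeds one only at $y=i$ and is below one only at $y=j$, so the hypothesis holds.

2) The space $\mathfrak h$ is spanned by iterated commutators and conjugates of $I$ and $Q$, whose entries are polynomials in the rates. It is enough to find one $Q$ of full rank, since some minor is then a nonzero polynomial.

Choose $y$ and label the states so that $W_1(y)\le\dots\le W_S(y)$ and $W_1(y)<W_S(y)$. Let $Q$ be the cycle $1\to2\to\dots\to S\to1$ that leaves state $i$ at rate $2^i$. Conjugation by $D_y$ multiplies $E_{S1}$ by a number above one, and every other nonzero entry of $Q$ by at most one. Hence, $\mathfrak h$ contains $E_{S1}$ and the upper bidiagonal matrix $Q_0=Q-2^SE_{S1}$.

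The right eigenvectors of $Q_0$ have nonzero first entries, and its left eigenvectors have nonzero last entries. So all entries of $E_{S1}$ are nonzero in an eigenbasis of $Q_0$. The eigenvalue differences $2^i-2^j$, $i\ne j$, are distinct. Taking components under $Z\mapsto Q_0Z-ZQ_0$ gives all off-diagonal units in this basis, and we conclude as before.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We extend functions on $\cP$ to nonnegative vectors by homogeneity. A column vector $v$ \emph{supports} $f$ at $\beta$ if $bv\le f(b)$ for all $b\in\cP$, with equality at $b=\beta$. Maximizers, supporting vectors and mixtures are chosen measurably below. This is possible because they range over nonempty compact sets with closed graphs.

\subsection{The Optimality Equation}
\begin{lemma}\label{lem:hjb}
There is a convex Lipschitz function $h$ on $\cP$, with a bounded choice of supporting vectors at all points, such that for every $\beta$,
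\begin{align}
-\frac{d}{dt}h(\beta_t)=\max_{j,a}\Big\{&\beta_te_j-\lambda a-J^*\nonumber\\
&+a\Big(\sum_yh(\beta_tD_y)-h(\beta_t)\Big)\Big\},\label{eq:hjb}
\end{align}
where $a\in[\mu_-,\mu_+]$. Every policy has expected reward at most $J^*T+C$ on $[0,T]$.
\end{lemma}

\begin{IEEEproof}
Put $\mu=\mu_+$ and $C_1=(1+\lambda\mu)/\mu$. Define
\begin{align*}
\Phi f(\beta)&=\frac1\mu\max_{j,a}\Big\{\beta e_j-\lambda a+a\sum_yf(\beta D_y)\\
&\hspace{2.2cm}+(\mu-a)f(\beta)\Big\},\\
\cT f(\beta)&=\int_0^\infty\mu e^{-\mu t}\,\Phi f(\beta_t)\,dt.
\end{align*}
Let $\mathcal C$ be the set of $f$ with $f(\pi)=0$ and $\max f-\min f\le H$ that have, at every point, a supporting vector with entries at least $-H'$. These entries are at most $H$. So $\mathcal C$ is a compact convex set of convex Lipschitz functions in the supremum norm. We show that the continuous map $f\mapsto\cT f-\cT f(\pi)$ preserves $\mathcal C$ for suitable $H$ and $H'$.

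The function $\Phi f$ is convex and takes values in $[\min f-C_1,\max f+C_1]$. Let $\theta(t)=\min_{i,j}P_{ij}(t)$, which is positive for $t>0$. For any $\beta,\beta'\in\cP$ we have $\beta_t\ge\theta(t)\beta'_t$, so convexity gives
\begin{align*}
\Phi f(\beta_t)-\Phi f(\beta'_t)\le(1-\theta(t))(H+2C_1).
\end{align*}
Integrating, the oscillation of $\cT f$ is at most $H$ once $H$ is large. Fix such an $H$.

Replace each value of $f$ in the maximizing expression for $\Phi f(\beta_t)$ by its supporting linear function. This gives a vector $v_t$ that supports $\Phi f$ at $\beta_t$, with entries in $[-H'-C_1,H+C_1]$. For $t\ge1$, the entries of $\beta_t$ are at least $\theta(1)$, and $\beta_tv_t\ge-H-C_1$. The entries of $v_t$ are then at least $-2(H+C_1)/\theta(1)$. Therefore,
\begin{align*}
\int_0^\infty\mu e^{-\mu t}P(t)v_t\,dt-\cT f(\pi)\one
\end{align*}
supports $\cT f-\cT f(\pi)$ at $\beta$, and has entries at least $-(1-e^{-\mu})H'-C$, with $C$ independent of $H'$. This is at least $-H'$ for large $H'$.

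Schauder's fixed point theorem gives $h\in\mathcal C$ and a number $g$ with $\cT h=h+g/\mu$. Evaluating this identity at $\beta_t$ and differentiating yields \eqref{eq:hjb} with $g$ in place of $J^*$. By Dynkin's formula for $h(b(t))$, every policy earns at most $gT+C$ on $[0,T]$, and the policy that uses the maximizers at $b(t)$ earns at least $gT-C$. Hence $g=J^*$.
\end{IEEEproof}

\subsection{Supporting Vectors Along a Trajectory}
Let $j(\beta)$ and $a(\beta)$ be maximizers in \eqref{eq:hjb} at $\beta$. Let $v^y(\beta)$ be the chosen supporting vector of $h$ at $[\beta D_y]$, or at $\pi$ if $\beta D_y=0$. Define
\begin{align*}
u(\beta)&=e_{j(\beta)}-(\lambda a(\beta)+J^*)\one+a(\beta)\sum_yD_yv^y(\beta),\\
\alpha(\beta)&=\int_0^\infty e^{-\int_0^ta(\beta_s)ds}P(t)u(\beta_t)\,dt.
\end{align*}
The vectors $\alpha(\beta)$ are bounded, since $a\ge\mu_-$. The map $t\mapsto\alpha(\beta_t)$ is absolutely continuous, and almost everywhere
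\begin{align}
\frac{d}{dt}\alpha(\beta_t)=\big(a(\beta_t)I-Q\big)\alpha(\beta_t)-u(\beta_t).\label{eq:ode}
\end{align}
In particular, it is Lipschitz, uniformly in $\beta$.

Let $R(b,\beta)=h(b)-b\alpha(\beta)$. Apply \eqref{eq:hjb} along $b_t$ with the choice $j(\beta_t),a(\beta_t)$, and use $h(b_tD_y)\ge b_tD_yv^y(\beta_t)$. With \eqref{eq:ode}, this gives
\begin{align*}
\frac d{dt}R(b_t,\beta_t)\le a(\beta_t)R(b_t,\beta_t),
\end{align*}
with equality if $b=\beta$. Thus $e^{-\int_0^ta(\beta_s)ds}R(b_t,\beta_t)$ is nonincreasing and tends to zero, and it is constant if $b=\beta$. It follows that $\alpha(\beta)$ supports $h$ at $\beta$, and that
\begin{align}
0\le R(b_t,\beta_t)&\le e^{\mu_+t}R(b,\beta),\label{eq:flow}\\
R(b,\beta)+R(\beta,b)&=(b-\beta)(\alpha(b)-\alpha(\beta)).\label{eq:sym}
\end{align}

\subsection{Nets and Mixtures}
Fix $\eps\in(0,1/2)$.

\begin{lemma}\label{lem:net}
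Let $F$ be a face of $\cP$ of dimension $k$, and let $n\ge0$. There is a set $F_n\subset F$ of at most $C(1+(\eps e^{\gamma n})^{-k/2})$ points such that every $x\in F$ has some $x'\in F_n$ with $R(xP(n),x'P(n))\le\eps$.
\end{lemma}

\begin{IEEEproof}
Let $\xi(x)$ be the orthogonal projection of $e^{\gamma n}(P(n)\alpha(xP(n)))^T$ onto the direction space of $F$. It is bounded by \eqref{eq:mix}. By \eqref{eq:sym},
\begin{align*}
R(xP(n),x'P(n))&\le e^{-\gamma n}\langle x-x',\xi(x)-\xi(x')\rangle\\
&\le\tfrac14e^{-\gamma n}|x+\xi(x)-x'-\xi(x')|^2.
\end{align*}
The points $x+\xi(x)$ lie in a bounded part of a $k$-dimensional affine space. Take a maximal set $F_n$ on which they are $2(\eps e^{\gamma n})^{1/2}$-separated.
\end{IEEEproof}

\begin{lemma}\label{lem:mixture}
Suppose that finitely many vectors $\alpha_m$ satisfy $\max_mb\alpha_m\ge h(b)-\eps'$ for all $b\in\cP$. Then every supporting vector $v$ of $h$ has a probability vector $\sigma(v)$ with $\sum_m\sigma_m(v)\alpha_m\ge v-\eps'\one$.
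\end{lemma}

\begin{IEEEproof}
We have $\min_{b\in\cP}\max_mb(\alpha_m-v)\ge-\eps'$. Apply the minimax theorem for matrix games.
\end{IEEEproof}

\subsection{The Timed Estimator}
Apply Lemma \ref{lem:net} with $F=\cP$ and $n=0$. The $O(\eps^{-d/2})$ net points $r$ are the register values, and the vectors $\alpha(r)$ satisfy Lemma \ref{lem:mixture} with $\eps'=\eps$. With register $r$ and age $\delta$, the monitor outputs $j(r_\delta)$ and queries at rate $a(r_\delta)$. On receiving $y$, it draws the next register value from $\sigma(v^y(r_\delta))$.

Consider the coordinate $X(t)$ of $\alpha(r_\delta)$. By \eqref{eq:ode}, its drift, listed over the source states, is at least
\begin{align*}
\big(J^*+\lambda a(r_\delta)-\mu_+\eps\big)\one-e_{j(r_\delta)}.
\end{align*}
This coordinate is bounded, so Dynkin's formula gives $J\ge J^*-\mu_+\eps$. Hence $L_{\rm ti}(N)\le CN^{-2/d}$.

\subsection{The Finite-State Estimator}
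We first choose a small family of trajectories. Let $n_1=\lceil\gamma^{-1}\ln(1/\eps)\rceil$. The \emph{roots} are $\pi$ and the points $x'P(n)$, where $0\le n<n_1$ is an integer, $F$ is a face of dimension $S-2$, and $x'\in F_n$. There are $O(\eps^{-(S-2)/2})$ roots if $S\ge3$, and $O(n_1)$ roots if $S=2$. We claim that every $b\in\cP$ has a root $r$ and a time $t\in[0,1)$ with
\begin{align}
R(b,r_t)\le C\eps.\label{eq:cover}
\end{align}
If $bP(-n_1)\in\cP$, then $|b-\pi|\le C\eps$, and $r=\pi$ works by \eqref{eq:sym}. Otherwise, the backward trajectory of $b$ meets the boundary of $\cP$ before time $n_1$. Then $b=xP(n+t)$, with $x$ in a face of dimension $S-2$, $n<n_1$ and $t\in[0,1)$. Lemma \ref{lem:net} and \eqref{eq:flow} give \eqref{eq:cover}.

For each root $r$, cut $[0,2)$ greedily into intervals $[s,s')$ on which $|\alpha(r_t)-\alpha(r_s)|\le\eps$. The states of the machine are the pairs $m=(r,[s,s'))$, and we put $\alpha_m=\alpha(r_s)$. By the Lipschitz property, each root has $O(1/\eps)$ states. For $S\ge3$, this gives
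\begin{align}
N\le C\eps^{-S/2}.\label{eq:count}
\end{align}
For $S=2$, let $\beta e_1>\beta'e_1$ and $z=\alpha(\beta)-\alpha(\beta')$. Then $\beta z\ge0\ge\beta'z$, which forces $z_1\ge0\ge z_2$. So $\alpha$ has bounded total variation along each of the two trajectories that start at the vertices. The chains cover these trajectories at most twice. Hence $N\le C(n_1+1/\eps)$, and \eqref{eq:count} holds again.

Call $m$ an \emph{entry state} if $s\le1$. By \eqref{eq:cover}, the vectors of the entry states satisfy Lemma \ref{lem:mixture} with $\eps'=C_0\eps$, for some constant $C_0$. Let $\sigma$ denote the resulting mixtures. Bars will denote averages over $t\in[s,s')$ along $r_t$. In state $m=(r,[s,s'))$, the machine acts as follows.
\begin{itemize}
\item At rate $1/(s'-s)$, it moves to the next interval of $r$. If $s'=2$, it moves instead to an entry state drawn from $\sigma(\alpha(r_2))$.
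\item It queries at rate $\bar a$. On receiving $y$, it draws $t\in[s,s')$ with density proportional to $a(r_t)$, and then draws its next state from $\sigma(v^y(r_t))$.
\item It outputs a random estimate whose law $\bar e$ is the average of $e_{j(r_t)}$.
\end{itemize}
The output does not affect the motion, and $J$ is linear in its law. So the output can be made deterministic without lowering $J$.

Let $\psi_m=\alpha_m-C_0\eps s\one$. Under $\sigma(v)$, the mean of $\psi$ is at least $v-2C_0\eps\one$. Therefore, after a move of the first kind, the mean of $\psi$ is at least $\alpha(r_{s'})-C_0\eps s'\one$, also when $s'=2$. The drift of the coordinate $X(t)$ of $\psi_{M(t)}$ in state $m$ is thus at least
\begin{align*}
Q\alpha_m+\frac{\alpha(r_{s'})-\alpha(r_s)}{s'-s}
+\overline{a\textstyle\sum_yD_yv^y}-\bar a\alpha_m-C\eps\one.
\end{align*}
By \eqref{eq:ode}, the difference quotient is within $C\eps$ of $(\bar aI-Q)\alpha_m-\bar u$. The drift is therefore at least $(J^*+\lambda\bar a-C\eps)\one-\bar e$. Dynkin's formula gives $J\ge J^*-C\eps$. With \eqref{eq:count}, this proves Theorem \ref{thm:upper}.

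\subsection{Exact Samples}\label{app:exact}
In the setting of Remark \ref{rem:exact}, the maximizer of $e_i^TP(t)$ equals that of $\pi$ for all $i$ and all $t\ge\tau$, for some finite $\tau$. For such $t$, we have $u(e_i^TP(t))=u(\pi)$, and so $\alpha(e_i^TP(t))=\alpha(\pi)$. Use the $S$ vertices as roots, cut $[0,\tau)$ into $O(1/\eps)$ intervals, and end each chain in a resting state with vector $\alpha(\pi)$. A sample $y$ starts chain $y$. This costs nothing, since $D_y\alpha(e_y^T)=D_yv^y$. The drift computation above, with $\psi_m=\alpha_m$, gives loss $O(\eps)$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $d\omega$ denote summation over $k$ and the letters, together with Lebesgue integration over the gaps. Let $\omega(t)$ be the record on $[0,t]$. For any policy, any $\varphi\ge0$ and $X(0)\sim\beta$,
\begin{align}
&\e\int_0^\infty\varphi(\omega(t),X(t),\hat X(t))\,dt\nonumber\\
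&\quad=\int\sum_{j,l}\varphi(\omega,j,l)\,(\beta A(\omega))_j\,w(\omega,l)\,d\omega,\label{eq:law}
\end{align}
where $w\ge0$ does not depend on $\beta$, and
\begin{align}
\sum_lw(\omega,l)\ge\mu_-^ke^{-\mu_+|\omega|}.\label{eq:w}
\end{align}
Indeed, given the private randomness of the policy, the query times contribute the product of the rates at those times, multiplied by $e^{-\int a}$.

Define $\rho(d\omega)=(\mu_-/2)^ke^{-(1+\mu_+)|\omega|}d\omega$, and let $\rho_k$ be its restriction to records with $k$ letters. Let $\bar\rho_k$ be the image of $\rho_k$ under $\omega\mapsto sA(\omega)$, where $s$ is independent and uniform on $[1/2,3/2]$. Since $s$ has mean one,
\begin{align}
\int\varphi(A(\omega))\,\rho_k(d\omega)=\int\varphi\,d\bar\rho_k\label{eq:hom}
\end{align}
for every $\varphi\ge0$ that is homogeneous of degree one.

\subsection{Records Fill an Open Set}
Call a matrix \emph{covered} if some $\bar\rho_k$ dominates a positive multiple of Lebesgue measure on a neighborhood of it in $\mathbb R^{S\times S}$.

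\begin{lemma}\label{lem:open}
Some matrix $A_0$ with positive entries is covered. If $A$ is covered, then so is $AD_yP(t)$ for all $y$ and $t\ge0$.
\end{lemma}

\begin{IEEEproof}
The record matrices are invertible and closed under multiplication. Let $\mathfrak s$ be the span of $I$ and all $A(\omega)QA(\omega)^{-1}$. It is invariant under conjugation by record matrices and, being finite dimensional, by their inverses. Differentiating the conjugation by $P(t)$ shows that $\mathfrak s$ is closed under commutators with $Q$. Conjugating this statement shows that it is closed under all commutators. So $\mathfrak s\supset\mathfrak h$ is the whole matrix space.

For a record with matrix $A$, let $\mathfrak s(\omega)$ be the span of $I$ and the matrices $(\partial A/\partial t_l)A^{-1}$. The $l$th of these is the conjugate of $Q$ by the product of the factors before $P(t_l)$. The last one equals $AQA^{-1}$. Suppose that $\mathfrak s(\omega)$ is not the whole space. Since $A\mathfrak sA^{-1}$ is, some record matrix $A'=A(\omega')$ has $(AA')Q(AA')^{-1}\notin\mathfrak s(\omega)$. Appending $\omega'$ to $\omega$ keeps the old spanning matrices and adds this one.

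After finitely many steps, $\mathfrak s(\omega)$ is the whole space. By continuity, we may take all gaps positive. The map $(s,t_0,\dots,t_k)\mapsto sA(\omega)$ is then a submersion at this record and $s=1$. So $A_0=A(\omega)$ is covered.

For the second claim, $\bar\rho_{k+1}$ dominates a positive multiple of the average, over $t'\in[t,t+\eta]$, of the images of $\bar\rho_k$ under right multiplication by $D_yP(t')$. For small $\eta$, these invertible linear maps are uniformly close to right multiplication by $D_yP(t)$.
\end{IEEEproof}

\begin{lemma}\label{lem:spread}
There are $k_0$ and a closed $d$-dimensional ball $B\subset\cP$, with $\pi\notin B$, such that for all $\beta\in\cP$ and Borel sets $E\subset B$,
\begin{align*}
\int(\beta A(\omega)\one)\,\mathds{1}\{[\beta A(\omega)]\in E\}\,\rho_{k_0}(d\omega)\ge c\,\mathrm{vol}(E).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $\bar\rho_{k_0}$ dominate a multiple of Lebesgue measure on a ball of positive matrices around $A_0$. Restrict the integral to $t_0>\tau$, for a large fixed $\tau$. Up to a constant factor, this replaces $\beta$ by $\beta_\tau$, which is uniformly close to $\pi$. The map $A\mapsto\beta_\tau A$ is linear and onto, and all its singular values equal $|\beta_\tau|\in[S^{-1/2},1]$. It therefore sends Lebesgue measure on the ball of matrices to a measure whose density is bounded below on a fixed ball around $\pi A_0$. Normalize these vectors and use \eqref{eq:hom}. Finally, shrink the resulting ball so that it misses $\pi$.
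\end{IEEEproof}

\subsection{Every Direction of the Posterior Matters}
Let $V(\beta)=\int\max_j(\beta A(\omega))_j\,\rho(d\omega)$. This is a convex Lipschitz function on $\cP$.

\begin{lemma}\label{lem:convex}
There is $\kappa>0$ such that, for all $\beta,\beta'\in\cP$,
\begin{align}
V(\beta)+V(\beta')-2V\Big(\frac{\beta+\beta'}2\Big)\ge\kappa|\beta-\beta'|^2.\label{eq:strong}
\end{align}
\end{lemma}

\begin{IEEEproof}
The claim says that $V-2\kappa|\cdot|^2$ is convex. Convexity is a local property and $\cP$ is compact. So it is enough to prove the claim near each $\beta^\circ\in\cP$.

We first find a covered matrix $A^\circ$ such that $\beta^\circ A^\circ$ has two maximizers. Since the MAP estimate is not constant, each $j$ has a record $\omega_j$ such that $j$ does not maximize $\pi A(\omega_j)$. Form a list of one arbitrary letter and all the letters of $\omega_1,\dots,\omega_S$. Let $D$ be the product of the corresponding diagonal matrices, which does not depend on their order. Let $i$ maximize $\beta^\circ A_0D$. Order the list as $y_1,\dots,y_n$ so that it ends with the letters of $\omega_i$, in their order, and consider
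\begin{align*}
A=A_0D_{y_1}P(t_1)\cdots D_{y_n}P(t_n).
\end{align*}
All these matrices are covered, by Lemma \ref{lem:open}. When all gaps vanish, $i$ maximizes $\beta^\circ A$. When the gap before the letters of $\omega_i$ is long, and the later gaps are those of $\omega_i$, the vector $[\beta^\circ A]$ is close to $[\pi A(\omega_i)]$. Then $i$ is not a maximizer. By the intermediate value theorem, one of these matrices, $A^\circ$, satisfies
\begin{align*}
(\beta^\circ A^\circ)_i=\max_{l\ne i}(\beta^\circ A^\circ)_l.
\end{align*}

Now let $\tilde A=A^\circ+Z+(\xi+s\one)e_i^T$. Here $Z$ and $\xi$ are uniform on small centered balls of matrices and columns, $s$ is uniform on $[-\eta,\eta]$, and the three are independent. For small radii and $\eta$, the law of $\tilde A$ has a bounded density and is supported near $A^\circ$. By \eqref{eq:hom}, $V(\beta)$ is the sum of $c\,\e\max_j(\beta\tilde A)_j$ and a convex function.

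Fix $Z$ and $\xi$, and put
\begin{align*}
x_1(\beta)&=\beta(A^\circ+Z)e_i+\beta\xi,\\
x_2(\beta)&=\max_{l\ne i}\beta(A^\circ+Z)e_l.
\end{align*}
Take the two radii, and the neighborhood of $\beta^\circ$, small enough that $x=x_1-x_2$ satisfies $|x|\le\eta$. Averaging over $s$ gives
\begin{align*}
\e_s\max(x_1+s,x_2)=\frac{x_1+x_2}2+\frac{(x_1-x_2)^2}{4\eta}+\frac\eta4.
\end{align*}
This is nondecreasing in $x_2$. Also, $x_1$ is linear in $\beta$ and $x_2$ is convex. So its second difference, in the sense of \eqref{eq:strong}, is at least $(x(\beta)-x(\beta'))^2/(8\eta)$. Finally, $x(\beta)-x(\beta')$ equals $(\beta-\beta')\xi$ plus a term that does not involve $\xi$. Its mean square over $\xi$ is at least $c|\beta-\beta'|^2$.
\end{IEEEproof}

\subsection{The Machine State Locates the Posterior}
Let $\ell(t)=\max_jb(t)e_j-b(t)e_{\hat X(t)}$, which lies in $[0,1]$. Fix an estimator and any $\eps$ larger than its loss. Keeping its queries and replacing its output by the MAP estimate gives another policy. By Lemma \ref{lem:hjb}, there are therefore arbitrarily large $T$ with
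\begin{align}
\e\int_0^T\ell(t)\,dt\le\eps T.\label{eq:avg}
\end{align}

Start the estimator in state $m$, with age zero if it is timed, and start the source and the posterior from $\beta$. Let $n(t)$ count the samples in $(0,t]$, and define
\begin{align*}
G_m(\beta)=\e\int_0^\infty e^{-t}2^{-n(t)}\ell(t)\,dt\in[0,1].
\end{align*}
By \eqref{eq:law} and \eqref{eq:w}, $G_m-V$ is convex. Hence $G_m$ also satisfies \eqref{eq:strong}, with a constant $\kappa$ that does not depend on the estimator. Let $\hat b_m$ minimize $G_m$ on $\cP$. Taking $\beta'=\hat b_m$ gives
\begin{align}
G_m(\beta)\ge\kappa|\beta-\hat b_m|^2.\label{eq:locate}
\end{align}

\subsection{Timed Estimators}\label{app:timedlow}
Let $T_n$ be the time of the $n$th sample, and let $G^{(n)}=G_{M(T_n)}(b(T_n))$, evaluated just after that sample. By the Markov property, $G^{(n)}$ is the conditional mean of a weighted integral of $\ell$ after $T_n$. Summed over the samples up to $T$, the weights at time $t$ total at most $2\min(1,e^{-(t-T)})$. Thus \eqref{eq:avg} gives
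\begin{align*}
\e\sum_{T_n\le T}G^{(n)}\le2\eps T+2.
\end{align*}
There are at least $\mu_-T/2$ samples by time $T$, except with exponentially small probability. Taking $T$ large, we find $n>k_0+1$ with $\e G^{(n)}\le5\eps/\mu_-$.

Condition on the past at $T_{n-k_0-1}$, where the posterior is some $\beta$. The record from then until just before $T_n$ has a law that dominates $\mu_-(\beta A(\omega)\one)\rho_{k_0}(d\omega)$. The $n$th letter equals a fixed $y$ with conditional probability at least $\min_iW_i(y)$, and $b\mapsto[bD_y]$ is a diffeomorphism of $\cP$. By Lemma \ref{lem:spread}, the law of $b(T_n)$ dominates $c\,\mathrm{vol}$ on a fixed $d$-dimensional ball.

For a small constant $c'$, the balls of radius $c'N^{-1/d}$ around the $N$ points $\hat b_m$ cover at most half of this ball. By \eqref{eq:locate}, $\eps\ge cN^{-2/d}$, which proves \eqref{eq:lowti}. Note that $N$ entered only as the number of states that can occur just after a sample.

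\subsection{Finite-State and Restarting Estimators}
The next lemma gives the cost of following the drift of the posterior without a clock.

\begin{lemma}\label{lem:tube}
Let $\beta$ be uniform on $B$. Given $\beta$, let $M_s$ be a CTMC on $N$ states, with a fixed generator $\Lambda$ and an initial law that may depend on $\beta$. Suppose that
\begin{align}
\e|\hat b_{M_s}-\beta P(s)|^2\le\eps\quad\text{for all }s\in[0,1].\label{eq:track}
\end{align}
If $\eps$ is below a constant that depends only on $Q$ and $B$, then $N\ge c\eps^{-S/2}$. Moreover, with probability at least $1/2$, the chain visits at least $c/\eps$ distinct states.
\end{lemma}

\begin{IEEEproof}
Fix a smooth probability density $\chi$ supported in $(0,\tau)$. Take $\tau\le1/2$ small enough that $\bar P=\int\chi(s)P(s)\,ds$ is invertible. Define
\begin{align*}
z_m&=\int\chi(s)\,\e[\hat b_{M_s}\mid M_0=m]\,ds,\\
\zeta(t)&=\beta\bar PP(t).
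\end{align*}
By the Markov property,
\begin{align*}
z_{M_t}-\zeta(t)=\int\chi(s)\,\e\big[\hat b_{M_{t+s}}-\beta_{t+s}\,\big|\,\beta,M_t\big]ds.
\end{align*}
Integration by parts gives the same formula for $(\Lambda z)_{M_t}-\zeta'(t)$, with $-\chi'$ in place of $\chi$. By \eqref{eq:track}, both differences have mean square at most $C\eps$ for every $t\in[0,\tau]$. The constant does not depend on $\Lambda$.

The Dynkin martingale of $z_{M_t}$ can be written as
\begin{align*}
Y_t={}&\big(z_{M_t}-\zeta(t)\big)-\big(z_{M_0}-\zeta(0)\big)\\
&-\int_0^t\big((\Lambda z)_{M_s}-\zeta'(s)\big)ds.
\end{align*}
Hence $\e|Y_\tau|^2\le C\eps$. This expectation equals the expected sum of the squared jumps of $z_{M_t}$ on $[0,\tau]$. By Doob's inequality and Markov's inequality, the event
\begin{align}
\sup_{t\le\tau}|z_{M_t}-\zeta(t)|^2+\sum_{t\le\tau}|z_{M_t}-z_{M_{t-}}|^2\le\eta^2\label{eq:good}
\end{align}
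has probability at least $1/2$, where $\eta=C\sqrt\eps$.

The equality $\zeta(\tau)=\zeta(0)$ would force $\beta\bar P=\pi$, and hence $\beta=\pi$. So $|\zeta(\tau)-\zeta(0)|\ge c_1>0$ on $B$. Let $\eps$ be small enough that $\eta\le c_1/4$. On the event \eqref{eq:good}, we have $|z_{M_\tau}-z_{M_0}|\ge c_1/2$. Erase the loops from the path of $M$, and suppose that $n$ steps remain. They are distinct jumps of the original path, so the Cauchy--Schwarz inequality gives $c_1^2/4\le n\eta^2$. The chain thus visits at least $c_1^2/(4\eta^2)$ distinct states $m$. Each of them has $z_m$ within $\eta$ of the curve $\zeta([0,\tau])$. This proves the second claim.

It remains to bound how many curves can share a state. Fix $m$, and suppose that the curves of $\beta$ and $\beta'$ both pass within $\eta$ of $z_m$. The matrices $\bar PP(t)$, $t\le\tau$, commute and have uniformly bounded inverses. So $\beta$ is within $C\eta$ of the arc $\{\beta'P(s):|s|\le\tau\}$, which has bounded length. Therefore, the curve of a uniform $\beta\in B$ passes within $\eta$ of $z_m$ with probability at most $C\eta^{d-1}$. Counting the states near the curve in expectation, we obtain
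\begin{align*}
\frac12\cdot\frac{c_1^2}{4\eta^2}\le N\cdot C\eta^{d-1}.
\end{align*}
Since $d+1=S$, this is the first claim.
\end{IEEEproof}

Now consider a finite-state estimator. Take $T\ge3/\eps$ satisfying \eqref{eq:avg}. Let $U$ be uniform on $[0,T]$, and let $\Theta,\Theta'$ be exponential with mean one, all independent of each other and of the system. Put $t_1=U+\Theta$. For $s\in[0,1]$, the time $t_1+s+\Theta'$ has density at most $1/T$, and it exceeds $T$ with probability at most $3/T$. By \eqref{eq:locate} and \eqref{eq:avg},
\begin{align}
\kappa\,\e|b(t_1+s)-\hat b_{M(t_1+s)}|^2\le\e\,\ell(t_1+s+\Theta')\le2\eps.\label{eq:msq}
\end{align}

Condition on the past at time $U$. By \eqref{eq:law}, \eqref{eq:w} and Lemma \ref{lem:spread}, the law of $b(t_1)$ dominates $c$ times the uniform law on $B$. Draw $\beta$ uniformly from $B$, draw $M_0$ from the conditional law of $M(t_1)$ given $b(t_1)=\beta$, and let $M_s$ run with generator $\Lambda$. In the actual system, the posterior is $b(t_1)P(s)$ on the event that no sample arrives in $(t_1,t_1+1]$. Restricting to this event multiplies the law of the $\Lambda$-chain by $e^{-\int a}\ge e^{-\mu_+}$. Hence \eqref{eq:msq} implies \eqref{eq:track}, with $C\eps$ in place of $\eps$.

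By Lemma \ref{lem:tube}, either $\eps\ge c$ or $N\ge c\eps^{-S/2}$. Letting $\eps$ decrease to the loss proves \eqref{eq:lowfs}.

Finally, let the estimator be restarting, and let $\eps$ be small. Only $N_1$ states can occur just after a sample, so Appendix \ref{app:timedlow} gives $N_1\ge c\eps^{-(S-1)/2}$. A path without samples visits at most $\Gamma$ states, so Lemma \ref{lem:tube} gives $\Gamma\ge c/\eps$. Thus $N\ge N_1\Gamma\ge c\eps^{-(S+1)/2}$, which proves \eqref{eq:lowre}.

\begin{thebibliography}{99}
\bibitem{nail_QS} N. Akar and S. Ulukus. Query-based sampling of heterogeneous CTMCs: Modeling and optimization with binary freshness. \emph{IEEE Trans. Commun.}, 72(12):7705--7714, 2024.
\bibitem{structured} S. Liyanaarachchi, S. Ulukus, and N. Akar. Structured estimators: A new perspective on information freshness. In \emph{IEEE ITW}, 2025. arXiv:2505.02813.
\bibitem{multistage} S. Liyanaarachchi, S. Ulukus, and N. Akar. Multi-stage structured estimators for information freshness. arXiv:2601.18763, 2026.
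\bibitem{beyond} S. Liyanaarachchi, S. Ulukus, and N. Akar. Beyond martingale estimators: Structured estimators for maximizing information freshness in query-based update systems. arXiv:2601.22098, 2026.
\bibitem{zanni} M. Zanni, M. Assaad, and T. Soleymani. Age of incorrect information for pull-based state estimation of general Markov sources. arXiv:2608.13248, 2026.
\bibitem{hellman} M. E. Hellman and T. M. Cover. Learning with finite memory. \emph{Ann. Math. Statist.}, 41(3), 1970.
\bibitem{leighton} F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. \emph{IEEE Trans. Inf. Theory}, 32(6), 1986.
\bibitem{yu} H. Yu and D. P. Bertsekas. On near optimality of the set of finite-state controllers for average cost POMDP. \emph{Math. Oper. Res.}, 33(1), 2008.
\bibitem{saldi} N. Saldi, S. Y\"uksel, and T. Linder. Asymptotic optimality of finite model approximations for partially observed Markov decision processes with discounted cost. \emph{IEEE Trans. Autom. Control}, 65(1), 2020.
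\bibitem{marzen} S. E. Marzen and J. P. Crutchfield. Nearly maximally predictive features and their dimensions. \emph{Phys. Rev. E}, 95:051301, 2017.
\bibitem{kartowsky} A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. \emph{IEEE Trans. Inf. Theory}, 65(2), 2019.
\bibitem{smallwood} R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. \emph{Oper. Res.}, 21(5), 1973.
\bibitem{poupart} P. Poupart and C. Boutilier. Bounded finite state controllers. In \emph{NIPS}, 2003.
\bibitem{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10(3), 1974.
\bibitem{bakhtin} Y. Bakhtin and T. Hurth. Invariant densities for dynamical systems with random switching. \emph{Nonlinearity}, 25(10), 2012.
\bibitem{jurdjevic} V. Jurdjevic. \emph{Geometric Control Theory}. Cambridge University Press, 1997.
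\bibitem{aldous} D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3(3), 1987.
\end{thebibliography}

\end{document}
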